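\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\loss}{\operatorname{loss}}

\title{Counting Time Scales in Recursive Games\\ with Compact Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Sorin \cite{LS} showed that a recursive game with finitely many states and compact action sets has a uniform value: over the range of all large horizons, one pair of strategies fixes the payoff up to $\eps$. We ask how many ranges with this property are needed to cover \emph{all} horizons. For $d$ nonabsorbing states, payoffs in $[-1,1]$ and fixed $\eps\in(0,1)$, the worst case is of exact order $d^{\lfloor 1/\eps\rfloor}$, with constants that depend only on $\eps$. The same holds for discount factors, where the strategies can be taken stationary. We also show that the discounted value has bounded variation when $d\le2$, and need not when $d=3$.
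\end{abstract}

\noindent\textbf{OR/MS Subject Classification}. Games/group decisions: stochastic.

\section{Introduction}

A recursive game (Everett \cite{Everett}) is a zero-sum stochastic game (Shapley \cite{Shapley}) in which nothing is paid before absorption. We write it $\Gamma=\langle K,I,J,g,q\rangle$ and assume the following throughout. The finite state space $K$ consists of a set $K^*$ of absorbing states and a set $K^0$ of $d\geq1$ nonabsorbing states. The payoff $g:K\to[-1,1]$ vanishes on $K^0$. The action sets $I$ and $J$ are compact metric, and the transition $q:K\times I\times J\to\Delta(K)$ is separately continuous in the actions. At stage $t$ the players know the past play and the state $k_t$. They select $i_t$ and $j_t$ simultaneously, player 2 pays $g(k_t)$ to player 1, and $k_{t+1}$ is drawn from $q(k_t,i_t,j_t)$.

For behavior strategies $\sigma,\tau$, a discount factor $\lambda\in(0,1]$ and a horizon $n\in\NN=\{1,2,\dots\}$, put
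$$\gamma_\lambda(k,\sigma,\tau)=\EE^k_{\sigma,\tau}\sum_{t\geq1}\lambda(1-\lambda)^{t-1}g(k_t),\qquad \gamma_n(k,\sigma,\tau)=\EE^k_{\sigma,\tau}\frac1n\sum_{t=1}^ng(k_t).$$
These games have values $v_\lambda$ and $v_n$, and optimal strategies exist (cf. VII.1 in Mertens, Sorin and Zamir \cite{MSZ}). For $f\in\RR^K$ let
$$Tf(k)=\val_{x\in\Delta(I),\,y\in\Delta(J)}\EE^k_{x,y}\big[f(k_2)\big].$$
This operator, denoted $\Phi(0,\cdot)$ in \cite{LS}, is monotone and satisfies
\begin{equation}\label{eq:hom}
T(\theta f+c)=\theta\,Tf+c\qquad\text{for all }\theta\geq0,\ c\in\RR.
\end{equation}
Let $F$ be the set of $f\in[-1,1]^K$ equal to $g$ on $K^*$. Then $v_\lambda$ is the only element of $F$ with $v_\lambda=(1-\lambda)Tv_\lambda$ on $K^0$. We write $\|\cdot\|$ for the sup norm and $t^\pm=\max(\pm t,0)$.

\begin{definition}\label{def:unif}
A set $E$ of discount factors, or of horizons, is \emph{$\eps$-uniform} if there are strategies $\sigma^*,\tau^*$ such that
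$$\gamma_\nu(k,\sigma,\tau^*)\le\gamma_{\nu'}(k,\sigma^*,\tau)+\eps\qquad\text{for all }k,\sigma,\tau\text{ and all }\nu,\nu'\in E.$$
\end{definition}

\noindent\textit{Remark}. In that case $\sigma^*$ and $\tau^*$ are $\eps$-optimal for every $\nu\in E$, and $\|v_\nu-v_{\nu'}\|\le\eps$ for $\nu,\nu'\in E$. We think of an $\eps$-uniform interval as one time scale of the game. \medskip

In these terms, the existence of the uniform value gives the following.

\begin{theorem}[Li and Sorin \cite{LS}]\label{thm:LS}
For every $\eps>0$ there is $N(\eps)$ such that $\{n\geq N(\eps)\}$ is $\eps$-uniform, with stationary strategies.
\end{theorem}

The number of states gives no control on $N(\eps)$, as one sees from a single state that is left with a tiny probability. So we cannot bound when the last time scale begins. We ask instead \emph{how many time scales precede it}.

Li and Sorin follow the treatment of absorbing games by Mertens, Neyman and Rosenberg \cite{MNR}. They apply the theorem of Mertens and Neyman \cite{MN} to a constant vector in place of $v_\lambda$, taken from Everett's set
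$$\xi^+=\big\{u:\ u=g\text{ on }K^*,\ Tu\geq u,\ \text{and }Tu(k)>u(k)\text{ if }k\in K^0,\ u(k)>0\big\}$$
or from its counterpart $\xi^-$ for player 2. This raises a second question: \emph{could $v_\lambda$ itself have been used}, that is, does it have bounded variation? With finite action sets it does, by Bewley and Kohlberg \cite{BK}.

Earlier results for compact action sets are qualitative. The convergence of $v_\lambda$ in recursive games is proved in Sorin \cite{Sorin} and in Sorin and Vigeral \cite{SV}. It fails for general stochastic games (Vigeral \cite{Vigeral}). Rosenberg and Vieille \cite{RV}, Solan and Vieille \cite{SoV} and Li and Venel \cite{LV} give sufficient conditions for a uniform value in recursive games with infinitely many states. The quantitative results we know concern finite games and the last time scale, and they depend on the number of actions or on the size of the data. Examples are the bounds on the probabilities used by stationary $\eps$-optimal strategies \cite{Rec} and on Blackwell thresholds under perfect information \cite{GGK,AGGK}. We are not aware of a previous bound on the number of time scales of a recursive game that is independent of the action sets.

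\section{Main results and the proofs}

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1)$ and $h=\lfloor1/\eps\rfloor$. There is a constant $C_\eps$ such that, in every recursive game with $d$ nonabsorbing states, compact action sets and payoffs in $[-1,1]$:\\
i) $(0,1]$ is the union of at most $\min\{C_\eps d^h,\,(1+16/\eps^2)^d\}$ intervals, each $\eps$-uniform with stationary strategies;\\
ii) $\NN$ is the union of at most $C_\eps d^h$ $\eps$-uniform intervals.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1)$, $h=\lfloor1/\eps\rfloor$ and $d\geq1$. Each of the following holds in some recursive game with $d$ nonabsorbing states, finite action sets and payoffs in $[-1,1]$.\\
i) There are at least $(d/2h)^h$ discount factors, and as many horizons, whose values are pairwise more than $\eps$ apart in norm. Hence no smaller number of $\eps$-uniform sets covers $(0,1]$ or $\NN$.\\
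ii) If $\eps<1/2$, a set of behavior strategies of player 1 that contains an $\eps$-optimal one for each discount factor has at least $c_\eps d^{\lceil1/\eps\rceil-2}$ elements, where $c_\eps>0$ depends only on $\eps$.
\end{theorem}

\begin{theorem}\label{thm:bv}
In a recursive game with compact action sets and $d\le2$, the map $\lambda\mapsto v_\lambda$ has bounded variation. There is a recursive game with $d=3$, compact action sets and jointly continuous transitions in which it has infinite variation near $0$.
\end{theorem}

\noindent\textit{Remark}. The exponent has a simple origin. Suppose that, as $\lambda$ decreases, the value of a state rises from $0$ to $r$ and later returns to $0$. By \eqref{eq:down} below, during the return the value of another state falls by at least $r/(1-r)$. Thus a move of size $1/(j+1)$ can be undone only by a move of size $1/j$. Moves of sizes $1,\frac12,\dots,\frac1h$ then behave like the $h$ digits of a counter whose base is proportional to $d$.

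\subsection{Discounting gains and losses separately}

Treating positive and negative states differently goes back to Everett's set $\xi^+$ and is also used in \cite{RV,SoV,LV}. We do it with two discount factors. For $a,b\in(0,1]$, let $w_{a,b}\in F$ be the solution of
\begin{equation}\label{eq:w}
w=(1-a)(Tw)^+-(1-b)(Tw)^-\quad\text{on }K^0.
\end{equation}
The right-hand side defines a monotone contraction of $F$ with ratio $1-\min(a,b)$. Hence $w_{a,b}$ exists, is unique and is locally Lipschitz in $(a,b)$. It is nonincreasing in $a$ and nondecreasing in $b$. Moreover $|w_{a,b}|<1$ on $K^0$, and $w_{\lambda,\lambda}=v_\lambda$.

Exchanging the players and changing the sign of $g$ replaces $w_{a,b}$ by $-w_{b,a}$. This is what ``by symmetry'' refers to below.

The next lemma compares two solutions at a state where their difference is extremal. Sorin and Vigeral \cite{SV} use such an argument for accumulation points of $v_\lambda$.

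\begin{lemma}\label{lem:comp}
Let $w=w_{a,b}$ and $w'=w_{a',b'}$.\\
i) Suppose that $w\le\theta w'+c$ on $K$, where $\theta\geq0$ and $c>0$, with equality at $l\in K^0$. If $w(l)>0$, then $w'(l)\geq0$ and $a<a'$.\\
ii) Let $a\geq a'$. If the maximum of $\frac{w-w'}{1-w}$ over $K^0$ is positive, then $w(l)\le0$ at every maximizer $l$. In any case,
\begin{equation}\label{eq:down}
w-w'\le(1-w)\,\|(w-w')^+\|\quad\text{on }K^0.
\end{equation}
iii) Let $b\geq b'$. If the maximum of $\frac{w'-w}{1+w}$ over $K^0$ is positive, then $w(l)\geq0$ at every maximizer $l$. In any case,
\begin{equation}\label{eq:up}
w'-w\le(1+w)\,\|(w'-w)^+\|\quad\text{on }K^0.
\end{equation}
\end{lemma}

\begin{proof}
$i)$ Put $t=Tw'(l)$. Monotonicity and \eqref{eq:hom} give $Tw(l)\le\theta t+c$. Since $w(l)>0$, we have $w(l)=(1-a)Tw(l)<Tw(l)$. If $t<0$, then $t\le w'(l)$, so $w(l)<\theta w'(l)+c$, which is excluded. Thus $t\geq0$ and $w'(l)=(1-a')t\geq0$. If $a\geq a'$, then $w(l)\le(1-a)(\theta t+c)<\theta w'(l)+c$, which is again excluded.

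$ii)$ Let $m$ be the maximum. If $m\le0$ there is nothing to prove. Otherwise $w\le(w'+m)/(1+m)$ on $K^0$, with equality at $l$. The inequality also holds on $K^*$, where $w=w'\le1$. So $w(l)\le0$ by $i)$. It follows that $m\le w(l)-w'(l)$, which gives \eqref{eq:down}.

$iii)$ follows by symmetry.
\end{proof}

For $0<\alpha\le\beta\le1$ and $\Lambda=[\alpha,\beta]$, define
$$u_\Lambda=w_{\beta,\alpha},\qquad U_\Lambda=w_{\alpha,\beta},\qquad D(\Lambda)=\|U_\Lambda-u_\Lambda\|.$$
We call $D(\Lambda)$ the \emph{gap} of $\Lambda$. We also allow $\alpha=0$. Then $[0,\beta]$ stands for $(0,\beta]$, and $u_\Lambda,U_\Lambda$ are the monotone limits as $\alpha\to0$, which still satisfy \eqref{eq:w}. The gap is continuous in $\alpha\in[0,\beta]$ and vanishes at $\alpha=\beta$. If $\lambda\in\Lambda'\subseteq\Lambda$, then
$$u_\Lambda\le u_{\Lambda'}\le v_\lambda\le U_{\Lambda'}\le U_\Lambda.$$

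\begin{lemma}\label{lem:strat}
Let $\Lambda=[\alpha,\beta]$. Player 1 has a stationary strategy $\sigma^*$ such that, for all $k$ and $\tau$:\\
i) $\gamma_\lambda(k,\sigma^*,\tau)\geq u_\Lambda(k)$ for every $\lambda\in\Lambda$;\\
ii) $\gamma_n(k,\sigma^*,\tau)\geq u_\Lambda(k)-4\delta$ whenever $0<\delta\le1$, $\alpha n\le\delta$ and $\beta n\geq1/\delta$.\\
The symmetric statement holds for player 2 and $U_\Lambda$.
\end{lemma}

\begin{proof}
Write $u=u_\Lambda$, and let $\sigma^*$ play in state $k$ an optimal mixed action of the one-shot game $Tu(k)$. By \eqref{eq:w}, $u\le\lambda g+(1-\lambda)Tu$ on $K$ for every $\lambda\in\Lambda$. Iterating this inequality along the play gives $i)$.

Let $\varphi=u^+$ on $K^0$ and $\varphi=0$ on $K^*$. Then $g\geq u-\varphi$, and \eqref{eq:w} gives $Tu\geq u+\beta\varphi-\alpha$. Hence, under $(\sigma^*,\tau)$,
$$\EE u(k_t)\geq u(k)-\alpha n\ \text{ for }t\le n,\qquad\beta\sum_{t=1}^n\EE\varphi(k_t)\le2+\alpha n.$$
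Therefore $\gamma_n(k,\sigma^*,\tau)\geq u(k)-\alpha n-\frac{2+\alpha n}{\beta n}\geq u(k)-4\delta$.
\end{proof}

So an interval of gap at most $\eps$ is $\eps$-uniform with stationary strategies. The gap is in turn controlled by the values at the two endpoints.

\begin{lemma}\label{lem:sqrt}
If $0<\alpha\le\beta$, then $D([\alpha,\beta])\le\sqrt{8\|v_\alpha-v_\beta\|}$.
\end{lemma}

\begin{proof}
Put $\delta=\|v_\alpha-v_\beta\|$, $u=w_{\beta,\alpha}$ and $X=\max(v_\beta-u)$. Suppose that $X>0$ is attained at $l$. Lemma \ref{lem:comp} $i)$ with $w=v_\beta$ and $w'=u$ gives $v_\beta(l)\le0$, so $u(l)\le-X$. By \eqref{eq:up} with $w=u$ and $w'=v_\alpha$,
$$X-\delta\le v_\alpha(l)-u(l)\le(1-X)(X+\delta).$$
Thus $X\le\sqrt{2\delta}$. By symmetry $\max(w_{\alpha,\beta}-v_\beta)\le\sqrt{2\delta}$, and we add the two bounds.
\end{proof}

\subsection{The upper bound}

Given $\Lambda=[\alpha,\beta]$ and $r>0$, we \emph{cut $\Lambda$ at level $r$} as follows. Start from $\beta_1=\beta$. As long as $D([\alpha,\beta_i])>r$, use continuity to choose $\beta_{i+1}\in(\alpha,\beta_i)$ such that $\Lambda_i=[\beta_{i+1},\beta_i]$ has gap exactly $r$. If the procedure stops, the $\Lambda_i$ and one last interval of gap at most $r$ cover $\Lambda$.

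\begin{lemma}\label{lem:split}
Let $0<r<R\le1$ with $\kappa=(1+R)r-R>0$. An interval $\Lambda$ of gap at most $R$ is the union of at most $1+2d/\kappa$ intervals of gap at most $r$.
\end{lemma}

\begin{proof}
Cut $\Lambda$ at level $r$, and write $u_i,U_i$ for $u_{\Lambda_i},U_{\Lambda_i}$. For each $i$ choose $k\in K^0$ with $U_i(k)-u_i(k)=r$. By Lemma \ref{lem:comp} $i)$ with $\theta=1$ and $c=r$, either $u_i(k)\geq0$ or $U_i(k)\le0$. Give $i$ the label $(k,+)$ or $(k,-)$ accordingly.

Suppose that $i<j$ both have label $(k,+)$. We have $U_i=w_{\beta_{i+1},\beta_i}$ and $u_j=w_{\beta_j,\beta_{j+1}}$ with $\beta_{i+1}\geq\beta_j$. Also $U_i-u_j\le U_\Lambda-u_\Lambda\le R$. So \eqref{eq:down} gives $U_i(k)-u_j(k)\le(1-U_i(k))R$, and therefore
$$u_j(k)\geq(1+R)\big(u_i(k)+r\big)-R\geq u_i(k)+\kappa.$$
For indices with this label, $u_i(k)$ lies in $[0,1-r]\subseteq[0,1-\kappa]$. Hence the label occurs at most $1/\kappa$ times. By symmetry the same is true of $(k,-)$, so there are at most $2d/\kappa$ intervals $\Lambda_i$.
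\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
$i)$ Let $\Lambda=[\alpha,1]$ with $\alpha>0$. By Lemma \ref{lem:comp} $i)$, $u_\Lambda$ and $U_\Lambda$ do not have strictly opposite signs at a state where the gap is attained. So $D(\Lambda)\le1$, and in the limit $(0,1]$ has gap at most $1$.

Put $\omega=(1/\eps-1)/h\in(0,1)$ and $R_j=1/(1+j\omega)$, so that $R_0=1$ and $R_h=\eps$. For $1\le j\le h$,
$$(1+R_{j-1})R_j-R_{j-1}=R_{j-1}R_j(1-\omega)\geq\eps^2(1-\omega).$$
After $h$ rounds of Lemma \ref{lem:split}, $(0,1]$ is covered by at most
$$\Big(1+\frac{2d}{\eps^2(1-\omega)}\Big)^h$$
intervals of gap at most $\eps$. With Lemma \ref{lem:strat} this gives the first bound.

For the second, cut $(0,1]$ at level $\eps$. If $i<j$, then $[\beta_j,\beta_i]$ has gap at least $\eps$, so $\|v_{\beta_i}-v_{\beta_j}\|\geq\eps^2/8$ by Lemma \ref{lem:sqrt}. The cube $[-1,1]^d$ contains at most $(1+16/\eps^2)^d$ points with this separation. The number of intervals equals the number of points $\beta_i$.

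$ii)$ Fix $\eps'\in(\frac1{h+1},\eps)$ and $\delta=(\eps-\eps')/8$. Since $\lfloor1/\eps'\rfloor=h$, we can cover $(0,1]$ by $O_\eps(d^h)$ intervals $[\alpha,\beta]$ of gap at most $\eps'$. It suffices to cover, for each of them, the horizons $n$ with $1/n\in[\alpha,\beta]$ by $O_\eps(1)$ $\eps$-uniform intervals.

The horizons with $\alpha n\le\delta$ and $\beta n\geq1/\delta$ form one such interval, by Lemma \ref{lem:strat} $ii)$. The others lie in $[1/\beta,1/(\delta\beta)]$ or, if $\alpha>0$, in $[\delta/\alpha,1/\alpha]$. Each of these two ranges splits into $O_\eps(1)$ pieces whose endpoints have ratio at most $1+\eps/4$. For $n\le n'$ in one piece, $|\gamma_n-\gamma_{n'}|\le2(1-n/n')\le\eps/2$. So optimal strategies for the smallest horizon of the piece show that it is $\eps$-uniform.
\end{proof}

\subsection{Games with prescribed discounted values}

We now prove a converse to Lemma \ref{lem:comp}: strict forms of its inequalities suffice for given vectors to be discounted values of one game. The idea of prescribing the values first, with one action for each discount factor, is taken from Vigeral \cite{Vigeral}.

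Let $K^*=\{\oplus,\ominus\}$, with payoffs $1$ and $-1$. Let $Z$ be the set of $z\in F$ with $0<|z|<1$ on $K^0$. We identify $z$ with its restriction to $K^0$. For $z,z'\in Z$, write $z\prec z'$ if every $k\in K^0$ satisfies:
\begin{itemize}
\item[(a)] if $z(k)>0$, there is $l\in K$ with $z(l)<0$ and $\dfrac{z(k)-z'(k)}{1-z(k)}<\dfrac{z(l)-z'(l)}{1-z(l)}$;
\item[(b)] if $z(k)<0$, there is $l\in K$ with $z(l)>0$ and $\dfrac{z'(k)-z(k)}{1+z(k)}<\dfrac{z'(l)-z(l)}{1+z(l)}$.
\end{itemize}
This relation is open in $Z\times Z$. Let $S$ be $\{1,\dots,N\}$ or the compact space $\NN\cup\{\infty\}$. A \emph{chain} is a continuous map $s\mapsto z^s$ from $S$ to $Z$ such that $z^s\prec z^t$ for all $s<t$.

\begin{proposition}\label{prop:real}
Let $(z^s)_{s\in S}$ be a chain and $\rho\in(0,1)$. There are a recursive game with $I=J=S$ and jointly continuous transitions, and discount factors $\lambda_1\le\rho$, $\lambda_{s+1}\le\rho\lambda_s$, such that $v_{\lambda_s}=z^s$ for all finite $s\in S$.
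\end{proposition}

\begin{proof}
Write $\mu_s=\lambda_s/(1-\lambda_s)$ and $\mu_\infty=0$. We construct $q$ so that, for all $k\in K^0$ and $i,j\in S$,
\begin{equation}\label{eq:saddle}
\langle q(k,i,j),z^i\rangle\geq(1+\mu_i)z^i(k),\qquad\langle q(k,i,j),z^j\rangle\le(1+\mu_j)z^j(k).
\end{equation}
Then action $s$ guarantees $(1+\mu_s)z^s(k)$ to either player in the game $Tz^s(k)$. So $z^s=(1-\lambda_s)Tz^s$ on $K^0$, as required. Below, $[k]$ is the Dirac mass at $k$.

\underline{Step 1}. Fix a finite $s$ and $k\in K^0$ with $z^s(k)>0$. For $t>s$, condition (a) provides a state $l$ and a number $\zeta$ with
$$0<\frac{1-z^t(k)}{1-z^t(l)}<\zeta<\frac{1-z^s(k)}{1-z^s(l)}<1.$$
The lottery $p_t=\zeta[l]+(1-\zeta)[\oplus]$ satisfies $\langle p_t,z^s\rangle>z^s(k)$ and $\langle p_t,z^t\rangle<z^t(k)$. If $S$ is infinite, $p_\infty$ has these properties for all large $t$, and we take $p_t=p_\infty$ for those $t$. By compactness there is $c_s\in(0,1)$ with
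$$\langle p_t,z^s\rangle\geq z^s(k)+c_s,\qquad\langle p_t,z^t\rangle\le z^t(k)-c_s\qquad\text{for all }t>s.$$
When $z^s(k)<0$, condition (b) gives in the same way lotteries with $\langle p_t,z^s\rangle\le z^s(k)-c_s$ and $\langle p_t,z^t\rangle\geq z^t(k)+c_s$. We take $c_s$ independent of $k$, and so small that $c_s\le|z^s(k)|$ and $c_s\le1-|z^t(k)|$ for all $k\in K^0$ and $t\in S$.

Now choose the $\lambda_s>0$ one after the other, small enough for the bounds in the statement and for $\mu_s\le c_s/s$ and $\mu_{s+1}\le c_s^2\mu_s$.

\underline{Step 2}. We define $q(k,i,j)$ when $\min(i,j)=s$ is finite. If $z^s(k)>0$, put
\begin{align*}
q(k,s,t)&=[k]+\frac{\mu_s}{c_s}\big(p_t-[k]\big)&&\text{for }t>s,\\
q(k,t,s)&=[k]+\frac{\mu_s|z^s(k)|}{1-|z^s(k)|}\big([\oplus]-[k]\big)&&\text{for }t\geq s.
\end{align*}
Both coefficients lie in $(0,1/s]$, so these are probabilities. Under the first, the mean of $z^s$ is at least $z^s(k)+\mu_s$ and the mean of $z^t$ is at most $z^t(k)-\mu_s$. Under the second, the mean of $z^s$ equals $(1+\mu_s)z^s(k)$ and the mean of $z^t$ is at least $z^t(k)+c_s^2\mu_s$. Since $\mu_t\le c_s^2\mu_s$ for $t>s$, this proves \eqref{eq:saddle}. If $z^s(k)<0$, use the same formulas with the two actions exchanged and $\ominus$ in place of $\oplus$.

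Finally put $q(k,\infty,\infty)=[k]$. For finite $s$, both $q(k,s,t)$ and $q(k,t,s)$ are constant for large $t$, including $t=\infty$. Also $q(k,i,j)\to[k]$ as $\min(i,j)\to\infty$. Hence $q$ is jointly continuous.
\end{proof}

\subsection{The lower bound}

For vectors $y,y'$ with coordinates in $[0,1)$, let
$$\gain(y,y')=\max_l\frac{y'(l)-y(l)}{1+y(l)},\qquad\loss(y,y')=\max_k\frac{y(k)-y'(k)}{1-y(k)}.$$
If all coordinates are positive and $\loss(y,y')<\gain(y,y')$, then $(y,-y)\prec(y',-y')$. Indeed, in (a) and (b) one takes the negative and the positive copy, respectively, of a coordinate attaining the gain. The next lemma builds the counter.

\begin{lemma}\label{lem:counter}
Let $H,m\in\NN$ and $r\in(0,1)$ with $r\le1/H$. There are $N=(m+1)^H$ vectors $y^1,\dots,y^N\in(0,1)^{Hm}$ such that
$$\gain(y^s,y^t)>\max\{r,\loss(y^s,y^t)\}\qquad\text{for all }s<t.$$
\end{lemma}

\begin{proof}
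Take $\eta>0$ with $\eta<1-r$ and $8^m\eta<1/6$. Put $r_1=1-\eta$ and $r_2=\frac12+\eta$. For $j\geq3$ choose $r_j$ with
$$\frac1j<r_j<\frac{r_{j-1}}{1+r_{j-1}},$$
which is possible because $r_{j-1}>1/(j-1)$. Then $r_1>\dots>r_H>r$.

Index the vectors by $s=(s_1,\dots,s_H)\in\{0,\dots,m\}^H$ in lexicographic order. Index the coordinates by $(j,i)$ with $1\le j\le H$ and $1\le i\le m$, and call $j$ the level. With $b=8^{s_1}\eta$, set
$$y^s(j,i)=r_j\mathbf 1_{\{i\le s_j\}}\quad(j\neq2),\qquad y^s(2,i)=b+(1+b)r_2\mathbf 1_{\{i\le s_2\}}.$$
Note that $b\le y^s(2,i)\le\frac12+3b<1$. The shift by $b$ is what allows the boundary case $r=1/H$.

Let $s<t$, and let $j$ be the first index at which they differ. The coordinate $(j,t_j)$ shows that the gain is at least $r_j$. We check that each coordinate contributes less than $r_j$ to the loss.
\begin{itemize}
\item Coordinates of level at most $j$ do not decrease.
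\item A coordinate of level $j'>j$ with $j'\geq3$ contributes at most $r_{j'}/(1-r_{j'})<r_{j'-1}\le r_j$.
\item If $j=1$, then $y^t(2,i)\geq8b$. So a coordinate of level $2$ contributes at most $(\frac12-5b)/(\frac12-3b)\le1-4b<r_1$.
\end{itemize}
The inequalities of the lemma are strict, so they persist when a small positive constant is added to all coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It is enough to use at most $d$ nonabsorbing states, since one can add states that are never entered from the others.

$i)$ Let $m=\lfloor d/2h\rfloor$. We may assume $m\geq1$, the claim being trivial otherwise. Lemma \ref{lem:counter} with $H=h$ and $r=\eps$ yields a chain $z^s=(y^s,-y^s)$ of $N=(m+1)^h\geq(d/2h)^h$ vectors that are pairwise more than $\eps$ apart.

For $z\in Z$ and $\delta\in(0,1)$ we have $(1-\delta)z\prec z$, with $l=\ominus$ in (a) and $l=\oplus$ in (b). Since $\prec$ is open, for small $\delta$ the sequence
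$$(1-\delta)z^1,\ z^1,\ (1-\delta)z^2,\ z^2,\ \dots,\ (1-\delta)z^N,\ z^N$$
is a chain. Proposition \ref{prop:real} with $\rho=\delta^2/2$ gives a game and discount factors $\alpha_s\le\delta^2\beta_s/2$ with $v_{\beta_s}=(1-\delta)z^s$ and $v_{\alpha_s}=z^s$. The $\alpha_s$ are the required discount factors.

Let $n_s=\lceil1/(\delta\beta_s)\rceil$, so that $\beta_sn_s\geq1/\delta$ and $\alpha_sn_s\le\delta$. Lemmas \ref{lem:strat} and \ref{lem:sqrt}, applied to $[\alpha_s,\beta_s]$, give $\|v_{n_s}-z^s\|\le\sqrt{8\delta}+4\delta$. For small $\delta$, the $v_{n_s}$ are therefore pairwise more than $\eps$ apart.

$ii)$ Let $H=\lceil1/\eps\rceil-2\geq1$, so that $\eps<1/(H+1)$. Fix $r\in(0,1/H)$ and $\rho\in(0,1)$ with $r'=(1-\rho)r/(1+r)>\eps$. Let $m=\lfloor(d-1)/2H\rfloor$, again assumed positive. Take the chain $z^s=(y^s,-y^s)$ given by Lemma \ref{lem:counter}, which has $N\geq(d/2H)^H$ terms, and the game given by Proposition \ref{prop:real}.

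Add a state $k_0$ with the following transitions. For $s<t$, let $l$ be a coordinate with $1+y^t(l)>(1+r)(1+y^s(l))$.
\begin{itemize}
\item The pair $(s,s)$ leads to $\oplus$ or $\ominus$ with equal probabilities.
\item The pair $(s,t)$ leads to the negative copy of $l$ with probability $1/(1+y^s(l))$, and otherwise to $\oplus$.
\item The pair $(t,s)$ leads to the positive copy of $l$ with probability $1/(1+y^t(l))$, and otherwise to $\ominus$.
\end{itemize}
Then $\langle q(k_0,i,j),z^i\rangle=0$ for all $i,j$, and $\langle q(k_0,i,j),z^j\rangle\le-r/(1+r)$ for $i\neq j$. In particular $v_{\lambda_s}(k_0)=0$.

Suppose that a strategy of player 1, starting at $k_0$, first plays $s$ with probability $\pi_s$. By playing $s$ and then optimally, player 2 holds its $\lambda_s$-discounted payoff to at most $-(1-\pi_s)r'$. So $\eps$-optimality for $\lambda_s$ requires $\pi_s\geq1-\eps/r'$. Since $\sum_s\pi_s=1$, at least $(1-\eps/r')N$ strategies are needed.
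\end{proof}

\subsection{Variation of the discounted value}

\begin{proof}[Proof of Theorem \ref{thm:bv} for $d\le2$]
Adding a state if necessary, let $K^0=\{1,2\}$. Since $v_\lambda$ is locally Lipschitz, only a neighborhood of $0$ matters. The limit $v=\lim_{\lambda\to0}v_\lambda$ exists by Theorem \ref{thm:upper}, and $Tv=v$. If $v=0$ on $K^0$, then $v_\lambda=v$ for all $\lambda$. Otherwise, by symmetry, we may assume that $v_\lambda(1)\geq\eta>0$ for all $\lambda\le\lambda_0$.

If both coordinates of $v_\lambda$ are positive, Lemma \ref{lem:comp} $ii)$ gives $v_{\lambda'}\geq v_\lambda$ for all $\lambda'<\lambda$. The coordinates then stay positive, and are therefore monotone, on $(0,\lambda]$.

There remains the case where $v_\lambda(2)\le0$ for all $\lambda\le\lambda_0$. Let $\lambda'<\lambda\le\lambda_0$ and $y=v_{\lambda'}-v_\lambda$.
\begin{itemize}
\item If $y_1<0$, the maximizer in Lemma \ref{lem:comp} $ii)$ is state $2$, so $-y_1\le(1-\eta)(-y_2)$.
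\item If $y_2>0$, then $v_\lambda(2)<0$. The maximizer in Lemma \ref{lem:comp} $iii)$ is state $1$, so $y_2\le y_1/(1+\eta)$.
\item Otherwise $y_1\geq0\geq y_2$.
\end{itemize}
In each case $\|y\|\le(1+1/\eta)(y_1-y_2)$. The right-hand side telescopes along any subdivision, so the variation is finite.
\end{proof}

For $d=3$ we build a chain of infinite length from zigzags within zigzags. The device is analogous to the laminates used against $L^1$ estimates by Conti, Faraco and Maggi \cite{CFM}; see also Kirchheim and Kristensen \cite{KK}.

\begin{proof}[Proof of Theorem \ref{thm:bv} for $d=3$]
Consider the box $B=(0,\frac1{20})^2\times(-\frac1{20},0)$ and the open cone
$$\CC=\Big\{y\in\RR^3:\ \min(y_1,y_2)>-\tfrac9{10}\,y_3^-,\quad y_3<\tfrac9{10}\max(y_1,y_2,0)\Big\}.$$

\underline{Step 1}. \emph{If $z,z'\in B$ and $y=z'-z\in\CC$, then $z\prec z'$.} For $k\in\{1,2\}$, the ratios $\frac{1-z_k}{1-z_3}$ and $\frac{1+z_3}{1+z_k}$ exceed $\frac{19}{21}>\frac9{10}$. So (a) holds at $k$, with $l=\ominus$ if $y_k>0$ and with $l=3$ otherwise. Likewise (b) holds at state $3$, with $l=\oplus$ if $y_3<0$, and otherwise with $l\in\{1,2\}$ maximizing $y_l$.

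\underline{Step 2}. A \emph{$\CC$-sequence} is a finite sequence $(x^s)$ in $\RR^3$ with $x^t-x^s\in\CC$ for all $s<t$. Its length is $\sum_s\|x^{s+1}-x^s\|$. For $y\in\CC$ let
$$L(y)=\inf_{\delta>0}\ \sup\big\{\text{lengths of $\CC$-sequences within distance $\delta$ of the segment }[0,y]\big\}.$$
Then $L$ is positively homogeneous and $\|y\|\le L(y)\le\infty$. We claim that
\begin{equation}\label{eq:super}
L(y^1+\dots+y^m)\geq L(y^1)+\dots+L(y^m)\quad\text{if }\operatorname{conv}\{y^1,\dots,y^m\}\subseteq\CC.
\end{equation}
Take $n\geq2$ and the polygonal line from $0$ with edges $y^1/n,\dots,y^m/n$, repeated $n$ times. It stays within $\sum_i\|y^i\|/n$ of $[0,\sum_iy^i]$. From each edge keep the initial closed piece of relative length $1-1/n$. The vectors going from a point of one piece to a point of a later piece form a compact subset of $\CC$. Hence $\CC$-sequences lying close enough to the successive pieces concatenate into a $\CC$-sequence. Given real numbers $L_i<L(y^i)$, those along the direction $y^i$ can be chosen of length at least $(1-1/n)L_i/n$. The total length is then at least $(1-1/n)\sum_iL_i$. Letting $n\to\infty$ proves \eqref{eq:super}.

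\underline{Step 3}. The vectors
$$e=(7,7,0),\quad p^1=(5,1,4),\quad p^2=(1,5,4),\quad p^3=(-6,-6,-8)$$
belong to $\CC$, and $p^1+p^2+p^3=0$. Each segment $[e,p^i]$ lies in $\CC$, because $\CC+\RR_+e\subseteq\CC$. The three vectors $e+p^i$ lie in the convex subset $\{y_1>0,\ y_2>0,\ y_3<\frac9{10}y_1\}$ of $\CC$. Using \eqref{eq:super} twice,
$$3L(e)\geq\sum_{i=1}^3L(e+p^i)\geq3L(e)+\sum_{i=1}^3\|p^i\|.$$
Hence $L(e)=\infty$.

\underline{Step 4}. Let $z^\infty$ be the center of $B$. For each $n\geq5$, choose a $\CC$-sequence of length at least $1$ within distance $4^{-n-1}$ of the segment $\{z^\infty-te:\ 4^{-n}\le t\le2\cdot4^{-n}\}$. These sequences lie in $B$, and their concatenation converges to $z^\infty$. The vector from a point of the $n$-th sequence to a point of a later one, or to $z^\infty$, has the form $te+x$ with $\|x\|\le4^{-n}/2\le t$. It belongs to $\CC$, since $e+[-1,1]^3\subseteq\CC$. By Step 1 we have a chain of infinite length indexed by $\NN\cup\{\infty\}$, and Proposition \ref{prop:real} gives the game.
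\end{proof}

\section{Concluding remarks}

1. Absorbing and recursive games share a proof of the uniform value \cite{MNR,LS}, but Theorem \ref{thm:upper} has no counterpart for absorbing games. Let player 1 choose $x\in X=\{100^{-1},\dots,100^{-N}\}$ and player 2 a map $j:X\to\{0,1\}$. The stage payoff is $j(x)$, and with probability $x$ the game is absorbed with payoff $1-j(x)$. Writing $\mu=\lambda/(1-\lambda)$, one has $v_\lambda=\max_{x\in X}\min(\mu,x)/(\mu+x)$. This equals $1/2$ for $\mu\in X$ and $1/11$ for $10\mu\in X$. So one nonabsorbing state already allows arbitrarily many time scales.

2. The growing exponent requires absorbing payoffs of both signs. If $g\geq0$, then $w_{a,b}=v_a$ is monotone in $a$, and cutting $(0,1]$ at level $\eps$ produces at most $1+d/\eps$ intervals.

3. For $\Lambda=(0,\beta]$, equation \eqref{eq:w} gives $u_\Lambda\in\xi^+$ and $U_\Lambda\in\xi^-$. The last interval of our covering thus supplies the constant vectors used in \cite{LS}, and Lemma \ref{lem:strat} recovers Theorem \ref{thm:LS}. Theorem \ref{thm:bv} shows that, from three nonabsorbing states on, $v_\lambda$ cannot in general replace these vectors in the bounded variation form of the Mertens--Neyman theorem.

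4. The proof of Theorem \ref{thm:upper} repeatedly shrinks a box between a subsolution and a supersolution. Recursive shrinking of such boxes also appears, for one discount factor, in a recent quasipolynomial algorithm for turn-based games \cite{OAI}. Our result is only a count, and gives no bound on the cost of finding the intervals.

5. Three points remain open. For fixed $d$, Theorem \ref{thm:upper} $i)$ is polynomial in $1/\eps$, but we do not know the best degree. If one counts only $\eps$-optimal strategies for discounted games, without asking that the value be nearly constant, the exponent of $d$ lies between $\lceil1/\eps\rceil-2$ and $\lfloor1/\eps\rfloor$. Finally, the games of Theorem \ref{thm:lower} $i)$ have $O_\eps(d^h)$ actions, and we have not determined the worst case when the number of actions is bounded.

\end{document}
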